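\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ts}{\tilde{s}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\Var}{Var}

\title{Principal Components for Top-$k$ Coding:\\ The Mallat--Zeitouni Conjecture for Non-Lacunary Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
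\maketitle

\begin{abstract}
We study which orthonormal basis is best for approximating a real Gaussian vector by its $k$ largest coefficients. Mallat and Zeitouni conjectured that the Karhunen--Lo\`eve basis minimizes the mean squared error. This is known for $k=1$, and for general $k$ up to a constant factor. We prove the exact inequality, and uniqueness of the optimum, whenever the spectrum is not lacunary at $k$, namely whenever $\sum_j(\lambda_{k+j}/\lambda_{k+1-j})^{1/2}$ exceeds an absolute constant. The covariance may be arbitrarily ill-conditioned or singular. The conjecture thus holds for all large $k$ for every Gaussian process with polynomially decaying spectrum, including Brownian motion. For an arbitrary covariance matrix, it holds for all values of $k$ except at most logarithmically many in the condition number. The lacunary case remains open. Our main tool is a comparison between the number of large coordinates of a dependent Gaussian vector and of an independent one, proved by counting dimensions of spaces of polynomials.
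\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the problem of choosing an orthonormal basis for sparse coding: Given a centered Gaussian vector $X\in\R^d$ with covariance $\Sigma$ and a budget $k<d$, find an orthogonal matrix $U$ that attains
\begin{equation}\tag{P}\label{pr:P}
\min_U\ \Err_k(U)=\E\sum_{j=k+1}^d |U^TX|_{(j)}^2 .
\end{equation}
Here $|y|_{(1)}\ge\dots\ge|y|_{(d)}$ are the sorted magnitudes of the entries of $y$. The basis is fixed in advance, whereas the $k$ retained coefficients are chosen anew for each sample. This is the basic model of nonlinear approximation and transform coding \cite{devore,mallat}. It is also the population objective of a $k$-sparse autoencoder \cite{makhzani} with tied orthogonal weights and selection by magnitude.

When the retained coefficients are also fixed in advance, the best choice is an eigenbasis of $\Sigma$, called a principal component or Karhunen--Lo\`eve (KL) basis. With adaptive selection and non-Gaussian data, other bases can be far better \cite{cohen}. In 2000, Mallat and Zeitouni \cite{MZ} conjectured that this never happens for Gaussian data:
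\begin{equation}\label{eq:MZ}
\Err_k(U)\ \ge\ \Err_k(U_{\KL})\qquad\text{for every orthogonal }U .
\end{equation}

A natural route to \eqref{eq:MZ} has two steps. First replace the coefficients by independent ones with the same variances, and then compare these variances with the eigenvalues by majorization. Mallat and Zeitouni proved the case $k=1$ in this way, using the inequalities of \v{S}id\'ak \cite{sidak} and of Marshall and Proschan \cite{MP}. The second step works for all $k$. The first one fails already for $d=3$ and $k=2$, as shown by van Handel (see \cite{MZ}). For three standard Gaussians with pairwise correlation $-1/2$, the smallest square has mean about $0.17$, against about $0.19$ for independent ones.

Later work therefore sought approximate comparisons. Building on estimates for Gaussian minima \cite{GLSW}, Litvak and Tikhomirov \cite{LT} proved that
\begin{equation}\label{eq:LT}
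\Err_k(U_{\KL})\le C\,\Err_k(U)
\end{equation}
with an absolute constant $C$. Recently, Gao, Ji and Liu \cite{GJL} relaxed the selection rule to a deterministic threshold, and showed that the energy retained in any basis is at most $1+O(k^{-1/2})$ times that retained in the KL basis. Kunisky \cite{kunisky} discusses related extremal problems for Gaussian minima, and notes that \eqref{eq:MZ} is open.

The loss in these comparisons does not vanish as $U$ approaches $U_{\KL}$, so they cannot yield the exact inequality. The difficulty is most severe for decaying spectra. A rotation of eigenvectors whose eigenvalues lie far below $\lambda_k$ affects the error only on very rare events, and a proof of \eqref{eq:MZ} must be accurate on the scale of those events.

In this work we prove \eqref{eq:MZ} whenever the spectrum is not lacunary at $k$. The result is stated in Section~\ref{sec:theory}. It settles the conjecture for all sufficiently large budgets under polynomial eigenvalue decay, and for all but logarithmically many budgets for an arbitrary covariance. We do not prove the conjecture for the remaining budgets.

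Our proof replaces the failed first step. In Section~\ref{sec:decoupling} we show that the upper tail of the number of large coefficients can be compared with an independent model with smaller variances, and its lower tail with an independent model with larger variances. We also regularize the covariance so that both changes of variance are controlled. In Section~\ref{sec:surrogate} we use these tools to bound the retained energy by that of an independent surrogate. We then deform the surrogate into the KL model along a path on which the retained energy does not decrease. The proofs of all lemmas and corollaries appear in Appendix~\ref{app:proofs}.

\paragraph{Notations and Definitions}
The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d\ge0$, and $\cond(\Sigma)$ is the ratio of the largest to the smallest nonzero one. The variables $g,g_1,g_2,\dots$ are independent standard Gaussians, $[x]_+=\max\{x,0\}$, and
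\[
Q(y)=\Prob(g^2>y),\qquad S(y)=\E\big[g^2\one\{g^2>y\}\big],\qquad h_w(x)=\E[xg^2-w]_+ ,
\]
with $Q(w/0)=0$. The function $h_w$ is convex and increasing, and $h_w'(x)=S(w/x)$. We write $\preceq$ for the positive semidefinite order, $\odot$ for the entrywise product, and $\prec$ for majorization \cite{MOA}. Scalar functions act entrywise on vectors and spectrally on symmetric matrices. ``Sufficiently large'' means larger than an absolute constant.

\section{Theory for best $k$-term Gaussian approximation}\label{sec:theory}

\subsection{Optimality of the Karhunen--Lo\`eve basis}

If $k\ge\rank\Sigma$, the KL basis has zero error. For $1\le k<\rank\Sigma$, define the \emph{spectral overlap}
\begin{equation}\label{eq:omega}
\omega_k=\sum_{j=1}^{\min\{k,d-k\}}\sqrt{\frac{\lambda_{k+j}}{\lambda_{k+1-j}}}\ .
\end{equation}
Each term lies in $[0,1]$. Thus $\omega_k$ is a soft count of the principal components that compete for the last few of the $k$ places. Our main result is the following.

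\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $X\sim\mathcal N(0,\Sigma)$ in $\R^d$, let $1\le k<\rank\Sigma$, and suppose that $\omega_k\ge C_0$. Then every orthogonal $U$ satisfies
\[
\Err_k(U)\ge\Err_k(U_{\KL}),
\]
with equality if and only if $U^T\Sigma U$ is diagonal.
\end{theorem}

The assumption is local in the spectrum. With $m=\lceil 2C_0\rceil$, it holds as soon as $\lambda_{k+m}\ge\lambda_{k+1-m}/4$, whatever the other eigenvalues are. We have not optimized $C_0$, and the value given by our proof is far too large for numerical use.

\subsection{General and polynomially decaying spectra}

The overlap can be small only near the two ends of the spectrum, or where the eigenvalues drop by a constant factor within a bounded number of indices. This gives a guarantee for every covariance matrix.

\begin{corollary}\label{cor:most}
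There is an absolute constant $C$ such that, for every $d$ and every $\Sigma\neq0$, inequality \eqref{eq:MZ} holds for all $k$ with at most $C(1+\log\cond(\Sigma))$ exceptions.
\end{corollary}

Since Theorem~\ref{thm:main} is uniform in the dimension and the condition number, it extends to Gaussian processes.

\begin{corollary}\label{cor:power}
Let $X$ be a centered Gaussian element of a separable real Hilbert space, whose covariance eigenvalues satisfy $c_1j^{-a}\le\lambda_j\le c_2j^{-a}$ with $a>1$ and $c_1>0$. There is $k_0=k_0(a,c_2/c_1)$ such that, for every $k\ge k_0$, the KL basis minimizes the expected squared error of best $k$-term approximation among all orthonormal bases.
\end{corollary}

For example, Brownian motion on $[0,1]$ has $\lambda_j=(\pi(j-\frac12))^{-2}$. Hence, for every sufficiently large $k$, no orthonormal basis, wavelet or otherwise, has a smaller error than its sine eigenbasis.

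On the budgets it covers, Theorem~\ref{thm:main} replaces both the constant in \eqref{eq:LT} and the factor $1+O(k^{-1/2})$ of \cite{GJL} by $1$. For decaying spectra the latter improvement is substantial. The retained energy of Brownian motion is of order one, so a relative loss of order $k^{-1/2}$ exceeds the whole approximation error, which is $O(1/k)$.

\section{Decoupling the large coefficients}\label{sec:decoupling}

From here on we work in the competing basis, and write $\Sigma$ for the covariance of the coefficient vector $Y=U^TX$. Let $\Top_k(y)=\sum_{j\le k}|y|_{(j)}^2$, and define
\[
F(\Sigma)=\E\Top_k(Y),\qquad G(x)=F(\diag(x))\quad\text{for }x\in[0,\infty)^d .
\]
The error equals $\tr\Sigma-F(\Sigma)$. We must therefore show that $F(\Sigma)<G(\lambda)$ unless $\Sigma$ is diagonal.

We use two elementary facts. First, $\Top_k$ is a maximum of convex functions. By Jensen's inequality, adding independent centered noise cannot decrease its mean, so
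\begin{equation}\label{eq:monotone}
\Sigma\preceq\Gamma\quad\Longrightarrow\quad F(\Sigma)\le F(\Gamma).
\end{equation}
Second, with $N_Y(w)=\#\{i:Y_i^2>w\}$, for every $w_0>0$,
\begin{equation}\label{eq:layers}
\Top_k(Y)=\int_0^\infty\min\{N_Y(w),k\}\,dw\ \le\ kw_0+\sum_{i}[Y_i^2-w_0]_+ .
\end{equation}
Level sets and deterministic thresholds also underlie the argument of \cite{GJL}.

\subsection{A two-sided comparison}

For $p\in[0,1]^d$, let $Z_p$ be a sum of independent Bernoulli variables with means $p_i$. For $Y\sim\mathcal N(0,\Gamma)$, the \emph{pivots} of $\Gamma$ are the conditional variances $r_i=\Var(Y_i\mid Y_1,\dots,Y_{i-1})$.

\begin{lemma}\label{lem:decouple}
Let $Y\sim\mathcal N(0,\Gamma)$, where $\Gamma$ is positive definite with diagonal entries $s_i$ and pivots $r_i$. For $w>0$, set $p_i^-=Q(w/r_i)$ and $p_i^+=Q(wr_i/s_i^2)$. Then
\begin{align}
\E[N_Y(w)-k]_+&\ \ge\ \E[Z_{p^-}-k]_+,\label{eq:upper}\\
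\E[k-N_Y(w)]_+&\ \ge\ \E[k-Z_{p^+}]_+.\label{eq:lower}
\end{align}
\end{lemma}

In \eqref{eq:upper} the $i$-th variance is multiplied by $r_i/s_i\le1$, and in \eqref{eq:lower} it is divided by the same factor. Both are equalities for diagonal $\Gamma$.

Inequality \eqref{eq:upper} is a standard consequence of Anderson's inequality \cite{anderson}. Inequality \eqref{eq:lower} is the main new ingredient. It controls the event that fewer than $k$ coefficients exceed $w$, with no additive error, however rare that event is. We prove it by counting polynomials on the lattice points of an ellipsoid. The proof borrows the use of leading terms from the footprint bound and from lexicographic standard monomials \cite{geil,lexgame}. Comparing neighboring points by a quadratic form is the idea of Bang's lemma \cite{bang}.

\subsection{The regularized covariance}

Lemma~\ref{lem:decouple} is weak when some pivots are nearly zero. We therefore first enlarge the covariance, as \eqref{eq:monotone} permits. The next lemma does so, and bounds both the enlargement and the remaining dependence by one vector $\ts$ of \emph{surrogate variances}.

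\begin{lemma}\label{lem:regular}
There are an absolute constant $C_1\ge1$ and an increasing bijection $\zeta$ of $[0,\infty)$, which on $(0,\infty)$ is twice continuously differentiable with $\zeta'>0$ and
\begin{equation}\label{eq:kappa}
0\le\kappa(x):=\frac{x\zeta''(x)}{\zeta'(x)}\le C_1\min\{1,x^{-3/2}\},
\end{equation}
such that the following holds. Let $\Sigma\succeq0$ have a positive diagonal, and define
\begin{equation}\label{eq:surrogate}
\ts_i=\zeta^{-1}\big(\zeta(\Sigma)_{ii}\big).
\end{equation}
After a permutation of the coordinates, there are a positive definite $\Gamma\succeq\Sigma$, with diagonal entries $s_i$ and pivots $r_i$, and a set $B$ of coordinates, such that:
\begin{enumerate}
\item For all $i$, $s_i\le\ts_i$. If $\Sigma$ is not diagonal, at least one of these inequalities is strict.
\item For $i\notin B$, $\ s_i^2/r_i\le\ts_i$ and $3(s_i-r_i)\le\ts_i-s_i$.
\item For $i\in B$, $\ s_i\ge\frac12$. Moreover, $\sum_{i\in B}\big(r_i^{-1/2}-s_i^{-1/2}\big)\le C_1\sum_{i\in B}(\ts_i-s_i)$.
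\end{enumerate}
\end{lemma}

By Schur's theorem, the diagonal of a symmetric matrix is majorized by its spectrum. Hence $\zeta(\ts)\prec\zeta(\lambda)$, and a majorization step is still available after the correction.

\section{The independent surrogate}\label{sec:surrogate}

We now show that $F(\Sigma)<G(\ts)\le G(\lambda)$ for any putative counterexample to Theorem~\ref{thm:main}. Both inequalities use the concentration of the $k$-th largest coefficient in an independent model.

\subsection{The selection threshold}

Let $x\in[0,\infty)^d$ have more than $k$ positive entries. Define
\[
N_x(w)=\#\{i:x_ig_i^2>w\},\qquad M_x(w)=\E N_x(w)=\sum_iQ(w/x_i).
\]
The \emph{threshold} $w_x$ is the unique solution of $M_x(w_x)=k$, and we set $v_x=\Var N_x(w_x)$. Let $T_j$ be the $k$-th largest of the numbers $x_ig_i^2$ with $i\ne j$, and let $\alpha_j(w)=\Prob(T_j\le w)$. Finally, let $I(u)=|u|-1+e^{-|u|}$.

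\begin{lemma}\label{lem:threshold}
Let $w=w_xe^{2u}$.
\begin{enumerate}
\item If $u\ge0$, then $\Prob(N_x(w)\ge k)\le e^{-v_xI(u)}$. If $u\le0$, then $\Prob(N_x(w)\le k)\le e^{-v_xI(u)}$.
\item If $u\ge0$, then $(1-e^{-u})v_x\le k-M_x(w)\le2e^uv_x$.
\item For all $u$ and $j$, $\ w\alpha_j'(w)\ge\frac12(M_x(w)-k)\alpha_j(w)$.
\item For the vector of eigenvalues, $v_\lambda\ge\omega_k/7$.
\end{enumerate}
\end{lemma}

Next we fix the scale of $\Sigma$ relative to $\zeta$. Let $\sigma(y)=-S'(y)=\sqrt{y/2\pi}\,e^{-y/2}$ and $\rho(y)=y\sigma(y)/S(y)$. As $\sigma$ is a log-concave density, $\sigma/S$ is increasing. Hence $\rho$ is increasing, and $\rho(y)\ge\sigma(1)\min\{y,y^{3/2}\}$. By \eqref{eq:kappa}, we may fix an absolute constant $W$ such that
\begin{equation}\label{eq:W}
\kappa(x)\le\tfrac14\,\rho\Big(\frac{W}{32x}\Big)\qquad\text{for all }x>0 .
\end{equation}
Problem \eqref{pr:P} is invariant under scaling, and we shall normalize $\Sigma$ so that $w_\lambda=W$.

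\subsection{From the dependent vector to the surrogate}

The following lemma is our substitute for \v{S}id\'ak's inequality. Its proof applies \eqref{eq:lower} at levels below the threshold and \eqref{eq:upper} at levels above it. In this way, each comparison is used for the tail that has small probability.

\begin{lemma}\label{lem:surrogate}
Let $\Sigma\succeq0$ be non-diagonal, with a positive diagonal. If $w_{\ts}\le4W$ and $v_{\ts}$ is sufficiently large, then $F(\Sigma)<G(\ts)$.
\end{lemma}

\subsection{From the surrogate to the eigenvalues: A homotopy}

Let $\ts^{\downarrow}$ be $\ts$ sorted in decreasing order, and consider the path
\begin{equation}\label{eq:path}
x(\tau)=\zeta^{-1}\big((1-\tau)\zeta(\ts^{\downarrow})+\tau\zeta(\lambda)\big),\qquad0\le\tau\le1 .
\end{equation}
Its entries are sorted, they are positive for $\tau<1$, and $\zeta(\ts)\prec\zeta(x(\tau))\prec\zeta(\lambda)$. The assumption of Theorem~\ref{thm:main} concerns only the endpoint $\lambda$. The next lemma shows that, for a basis that is at least as good as the KL basis, it carries over to the entire path.

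\begin{lemma}\label{lem:stable}
Suppose that $w_\lambda=W$, that $v=v_\lambda$ is sufficiently large, and that $F(\Sigma)\ge G(\lambda)$. Then every $x=x(\tau)$ satisfies
\[
M_x(W/16)\ge k+v/30,\qquad W/16\le w_x\le4W,\qquad v_x\ge v/64 .
\]
\end{lemma}

The function $G$ is Schur-convex in the variances \cite{MP}. Along our path it has a stronger property: it is Schur-convex in their images under $\zeta$.

\begin{lemma}\label{lem:homotopy}
If $M_{x(\tau)}(W/16)\ge k+4C_1$ for all $\tau\in[0,1)$, then $G(\ts)\le G(\lambda)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the coefficient covariance $\Sigma$ is diagonal, then $F(\Sigma)=G(\lambda)$. Assume that it is not diagonal and that $F(\Sigma)\ge G(\lambda)$. Scale $\Sigma$ so that $w_\lambda=W$. By Lemma~\ref{lem:threshold}, $v_\lambda\ge C_0/7$. Delete all coordinates of zero variance. This removes only zero eigenvalues, and changes none of $F(\Sigma)$, $G(\lambda)$, $w_\lambda$ and $v_\lambda$. For $C_0$ sufficiently large, Lemma~\ref{lem:stable} verifies the assumptions of Lemmas~\ref{lem:surrogate} and~\ref{lem:homotopy}. These give $F(\Sigma)<G(\ts)\le G(\lambda)$, a contradiction.
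\end{proof}

\paragraph{Summary}
The KL bases are exactly the solutions of \eqref{pr:P} whenever enough principal components compete for selection. What remains of the conjecture is the case $\omega_k<C_0$, which includes bounded $k\ge2$ and rapidly decaying geometric spectra. There the selection threshold need not concentrate, and our proof does not absorb the losses in Lemma~\ref{lem:decouple}.

\begin{thebibliography}{99}
\bibitem{anderson} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6, 1955.
\bibitem{bang} T.~Bang. A solution of the ``plank problem''. \emph{Proc. Amer. Math. Soc.}, 2, 1951.
\bibitem{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{cohen} A.~Cohen and J.-P. d'Ales. Nonlinear approximation of random functions. \emph{SIAM J. Appl. Math.}, 57, 1997.
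\bibitem{devore} R.~A. DeVore. Nonlinear approximation. \emph{Acta Numerica}, 7, 1998.
\bibitem{lexgame} B.~Felszeghy, B.~R\'ath, and L.~R\'onyai. The lex game and some applications. \emph{J. Symbolic Comput.}, 41, 2006.
\bibitem{GJL} M.~Gao, Z.~Ji, and C.~Liu. A correlation-gap bound for nonlinear Gaussian PCA. arXiv:2607.15035, 2026.
\bibitem{geil} O.~Geil and T.~H{\o}holdt. Footprints or generalized Bezout's theorem. \emph{IEEE Trans. Inform. Theory}, 46, 2000.
\bibitem{GLSW} Y.~Gordon, A.~E. Litvak, C.~Sch\"utt, and E.~Werner. Minima of sequences of Gaussian random variables. \emph{C. R. Acad. Sci. Paris, Ser. I}, 340, 2005.
\bibitem{kunisky} D.~Kunisky. A revision of Litvak's conjecture on Gaussian minima and a volumetric zone conjecture. arXiv:2605.02023, 2026.
\bibitem{LT} A.~E. Litvak and K.~Tikhomirov. Order statistics of vectors with dependent coordinates, and the Karhunen--Lo\`eve basis. \emph{Ann. Appl. Probab.}, 28, 2018.
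\bibitem{makhzani} A.~Makhzani and B.~Frey. $k$-sparse autoencoders. In \emph{ICLR}, 2014.
\bibitem{mallat} S.~Mallat. \emph{A Wavelet Tour of Signal Processing}. Academic Press, third edition, 2009.
\bibitem{MZ} S.~Mallat and O.~Zeitouni. A conjecture concerning optimality of the Karhunen--Lo\`eve basis in nonlinear reconstruction. arXiv:1109.0489, 2011. First version 2000.
\bibitem{MOA} A.~W. Marshall, I.~Olkin, and B.~C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Springer, second edition, 2011.
\bibitem{MP} A.~W. Marshall and F.~Proschan. An inequality for convex functions involving majorization. \emph{J. Math. Anal. Appl.}, 12, 1965.
\bibitem{sidak} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62, 1967.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

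\subsection{General and polynomially decaying spectra}

\begin{proof}[Proof of Corollary~\ref{cor:most}]
Let $n=\rank\Sigma$ and $m=\lceil2C_0\rceil$. Budgets $k\ge n$ are trivial, and at most $2m$ of the others lie outside $[m,n-m]$. For $k$ in this interval, if $\lambda_{k+m}\ge\lambda_{k+1-m}/4$, then the first $m$ terms of \eqref{eq:omega} are each at least $\frac12$, and Theorem~\ref{thm:main} applies. By telescoping,
\[
\sum_{k=m}^{n-m}\log\frac{\lambda_{k+1-m}}{\lambda_{k+m}}\le(2m-1)\log\cond(\Sigma).
\]
Hence at most $2m\log\cond(\Sigma)$ of these nonnegative terms exceed $\log4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
The terms with $j\le k/2$ give $\omega_k\ge\lfloor k/2\rfloor3^{-a/2}\sqrt{c_1/c_2}$, which exceeds $C_0$ for $k\ge k_0$. Fix such a $k$ and any orthonormal basis. Let $\Sigma_n$ be the covariance of the first $n$ coefficients. By the min-max principle, $\lambda_j(\Sigma_n)$ increases to $\lambda_j$ for each $j$. Thus Theorem~\ref{thm:main} applies to $\Sigma_n$ for all large $n$, and
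\[
F(\Sigma_n)\le G(\lambda(\Sigma_n))\le\E\Top_k\big((\sqrt{\lambda_j}\,g_j)_{j\ge1}\big).
\]
By monotone convergence, $F(\Sigma_n)$ tends to the expected energy retained in the given basis. Subtracting both sides from $\E\|X\|^2$ proves the claim.
\end{proof}

\subsection{The two-sided comparison}

We first prove a discrete form of \eqref{eq:lower}.

\begin{lemma}\label{lem:lattice}
Let $\Gamma$ be positive definite, with diagonal entries $s_i$ and pivots $r_i$. Let $R>0$, let $m_1,\dots,m_d\ge0$ be integers, and define
\begin{align*}
\mathcal K&=\{z\in\Z^d:z^T\Gamma z\le R^2\},& n_{\mathcal K}(z)&=\#\{i:2|(\Gamma z)_i|>s_i(m_i+1)\},\\
\mathcal M&=\Big\{\mu\in\Z_{\ge0}^d:\sum_ir_i(\mu_i+1)^2\le4R^2\Big\},& n_{\mathcal M}(\mu)&=\#\{i:\mu_i>m_i\}.
\end{align*}
Then $\sum_{z\in\mathcal K}[k-n_{\mathcal K}(z)]_+\ge\sum_{\mu\in\mathcal M}[k-n_{\mathcal M}(\mu)]_+$.
\end{lemma}

\begin{proof}
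\emph{Step 1: The monomials $z^\mu$, $\mu\in\mathcal M$, are linearly independent as functions on $\mathcal K$.}
By the Cholesky factorization,
\[
z^T\Gamma z=\sum_ir_i\big(z_i-\ell_i(z_{i+1},\dots,z_d)\big)^2
\]
for some linear forms $\ell_i$, with $\ell_d=0$. Let $f$ be a nontrivial linear combination of these monomials, and let $\mu$ be its lexicographically largest exponent. Let $f_i(z_i,\dots,z_d)$ be the coefficient of $z_1^{\mu_1}\cdots z_{i-1}^{\mu_{i-1}}$ in $f$. Then $f_1=f$, and $f_{d+1}$ is a nonzero constant. Each $f_i$ has degree $\mu_i$ in $z_i$, with leading coefficient $f_{i+1}$.

Choose integers $z_d,\dots,z_1$ in this order. Suppose that $f_{i+1}(z_{i+1},\dots,z_d)\ne0$. At least $\mu_i+1$ integers lie within distance $(\mu_i+1)/2$ of $\ell_i(z_{i+1},\dots,z_d)$, so one of them makes $f_i$ nonzero. The resulting point has $f(z)\ne0$ and $z^T\Gamma z\le\sum_ir_i(\mu_i+1)^2/4\le R^2$.

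\emph{Step 2: Leading points.}
Order $\mathcal K$ by increasing $z^T\Gamma z$, breaking ties arbitrarily. The \emph{leading point} of a nonzero function on $\mathcal K$ is the first point at which it does not vanish. By Gaussian elimination, the nonzero elements of a space $V$ of functions have exactly $\dim V$ distinct leading points.

Suppose that a polynomial $f$ has degree at most $m_i$ in its $i$-th variable, and leading point $z$. We claim that $2|(\Gamma z)_i|\le s_i(m_i+1)$. Otherwise, let $e$ be the $i$-th unit vector multiplied by the sign of $(\Gamma z)_i$. For $j=1,\dots,m_i+1$,
\[
(z-je)^T\Gamma(z-je)-z^T\Gamma z=j\big(js_i-2|(\Gamma z)_i|\big)<0 .
\]
These $m_i+1$ points belong to $\mathcal K$ and precede $z$, so $f$ vanishes at them. By the degree bound, $f$ vanishes on the whole line through them, which contradicts $f(z)\ne0$.

\emph{Step 3: Counting.}
Let $\mathcal M_0=\{\mu\in\mathcal M:n_{\mathcal M}(\mu)\le k\}$. Let $V$ be the span of the corresponding monomials on $\mathcal K$, and let $\mathcal K_0$ be its set of leading points. Then $|\mathcal K_0|=|\mathcal M_0|$. Apply Step 2 to the subspace of $V$ spanned by the monomials with $\mu_i\le m_i$. It shows that at least $\#\{\mu\in\mathcal M_0:\mu_i\le m_i\}$ points of $\mathcal K_0$ satisfy $2|(\Gamma z)_i|\le s_i(m_i+1)$. Taking complements and summing over $i$ gives $\sum_{\mathcal K_0}n_{\mathcal K}\le\sum_{\mathcal M_0}n_{\mathcal M}$. Therefore,
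\[
\sum_{\mathcal K}[k-n_{\math{K}}]_+\ge\sum_{\mathcal K_0}(k-n_{\mathcal K})\ge\sum_{\mathcal M_0}(k-n_{\mathcal M})=\sum_{\mathcal M}[k-n_{\mathcal M}]_+ .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
Given $Y_1,\dots,Y_{i-1}$, the variable $Y_i$ is Gaussian with variance $r_i$. Shifting a centered Gaussian decreases the mass of a centered interval. Hence the conditional probability of $\{Y_i^2>w\}$ is at least $p_i^-$. Coupling the indicators one at a time shows that $N_Y(w)$ stochastically dominates $Z_{p^-}$, which proves \eqref{eq:upper}.

For \eqref{eq:lower}, let $t=\sqrt w$. Apply Lemma~\ref{lem:lattice} with radius $nR$ and $m_i=\lfloor2nt/s_i\rfloor$. Write $z=n\xi$ and $\mu=2n\eta$, divide by $n^d$, and let $n\to\infty$. The Riemann sums converge, and we obtain
\[
\int_{\xi^T\Gamma\xi\le R^2}\big[k-\#\{i:|(\Gamma\xi)_i|>t\}\big]_+d\xi\ \ge\ \int_{\sum r_i\eta_i^2\le R^2}\big[k-\#\{i:s_i|\eta_i|>t\}\big]_+d\eta .
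\]
On the right, the factor $2^d$ from the mesh size was absorbed by extending the integral from the positive orthant to all orthants.

Now integrate against $Re^{-R^2/2}\,dR$. This produces the weights $e^{-\xi^T\Gamma\xi/2}$ and $e^{-\sum r_i\eta_i^2/2}$. They have the same total mass, because $\det\Gamma=\prod_ir_i$. After normalization, $\Gamma\xi\sim\mathcal N(0,\Gamma)$, while the variables $s_i\eta_i$ are independent with variances $s_i^2/r_i$. This is \eqref{eq:lower}.
\end{proof}

\subsection{The regularized covariance}

We use the following facts from \cite[Chapter V]{bhatia}. Suppose that a continuous function $\chi:[0,\infty)\to[0,\infty)$ extends analytically from $(0,\infty)$ to a map of the upper half-plane into itself. Then $\chi$ is operator monotone and operator concave. Moreover, for $a_1,\dots,a_d>0$, the matrix
\[
H_{ij}=\frac{\chi(a_i)-\chi(a_j)}{a_i-a_j}\qquad(H_{ij}=\chi'(a_i)\text{ if }a_i=a_j)
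\]
is positive semidefinite, and the derivative of $\chi$ at $\diag(a_1,\dots,a_d)$ in the direction $E$ is $H\odot E$.

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
\emph{Step 1: The function $\zeta$.}
Let $\theta=10^{-6}$ and $\chi(a)=a^\theta(1+a)^{1-\theta}$. On the upper half-plane, the argument of $\chi$ is a convex combination of two numbers in $(0,\pi)$, so the above facts apply. Direct calculation gives
\begin{equation}\label{eq:chi}
\frac{a\chi'(a)}{\chi(a)}=\frac{\theta+a}{1+a},\qquad
\chi''(a)=-\frac{\theta(1-\theta)\chi(a)}{a^2(1+a)^2},\qquad
b(a):=\chi(a)-a\chi'(a)=(1-\theta)\Big(\frac a{1+a}\Big)^\theta .
\end{equation}
Also $\chi'\ge1$, since $\chi$ is concave and $\chi(a)/a\to1$ as $a\to\infty$.

Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''(a)=\min\{1,a^{-5/2}\}$. Then $\Psi'\le5/3$, and $\Psi(a)\le a^2/2$ with equality on $[0,1]$. Set $\zeta=\Psi\circ\chi^{-1}$. At $x=\chi(a)$,
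\[
\kappa(x)=\frac{\theta(1-\theta)}{(\theta+a)^2}+\frac{a(1+a)}{\theta+a}\cdot\frac{\Psi''(a)}{\Psi'(a)} .
\]
For $a\le1$ this is at most $2/\theta$, and $x\le2$. For $a\ge1$ it is at most $3a^{-3/2}$, and $1\le x\le2a$. Thus \eqref{eq:kappa} holds for any $C_1\ge6/\theta$.

\emph{Step 2: The matrix $\Gamma$, and part 1.}
Let $A=\chi^{-1}(\Sigma)$ and $a_i=A_{ii}$. These numbers are positive, since $A$ and $\Sigma$ have the same kernel. Permute the coordinates so that $a_1\ge\dots\ge a_d$, and write $b_i=b(a_i)$. By operator concavity, $\chi(A)$ lies below the tangent to $\chi$ at the diagonal part of $A$. That is,
\begin{equation}\label{eq:tangent}
\Sigma=\chi(A)\ \preceq\ \Gamma:=\diag(b_1,\dots,b_d)+H\odot A .
\end{equation}
The diagonal entries of $\Gamma$ are $s_i=\chi(a_i)$. By the Schur product theorem, $\Gamma\succeq\diag(b_1,\dots,b_d)$. Pivots are monotone in the semidefinite order, since $r_i=\min_c\Var(Y_i-\sum_{j<i}c_jY_j)$. In particular, $r_i\ge b_i$.

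Let $\xi_i$ be a random variable distributed according to the spectral measure of $A$ at the $i$-th unit vector, so that $\E f(\xi_i)=f(A)_{ii}$ for every $f$. Define
\[
\beta_i=\E\Psi(\xi_i)-\Psi(a_i),\qquad\tilde a_i=\Psi^{-1}(\E\Psi(\xi_i)).
\]
Then $\ts_i=\chi(\tilde a_i)$. Since $\E\xi_i=a_i$ and $\Psi$ is strictly convex, $\beta_i\ge0$, with equality only if $\xi_i$ is constant. If all the $\xi_i$ are constant, then $A$ and $\Sigma$ are diagonal. This proves part 1. We set $B=\{i:a_i>\theta\}$.

\emph{Step 3: Part 2.}
Fix $i\notin B$, and let $\delta=1-r_i/s_i$ and $V=2\beta_i/a_i^2$. By \eqref{eq:chi}, $\chi'(a_i)\le2\theta s_i/a_i$ and $b_i\ge(1-2\theta)s_i$. In particular, $\delta\le2\theta$.

Write $A=A^{\rm lo}+A^{\rm hi}$, where $A^{\rm lo}$ is the spectral part of $A$ with eigenvalues at most $1$. The number $\beta_i$ is the mean of $\Psi(\xi_i)-\Psi(a_i)-a_i(\xi_i-a_i)$. This variable equals $(\xi_i-a_i)^2/2$ when $\xi_i\le1$. When $\xi_i>1$, it is at least $\xi_i-\frac12-\theta\xi_i\ge\xi_i/4$. Consequently $A^{\rm hi}_{ii}\le4\beta_i$, and
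\[
\sum_{j\ne i}(A^{\rm lo}_{ij})^2=\Var\big(\xi_i\one\{\xi_i\le1\}\big)\le\E\big(\xi_i\one\{\xi_i\le1\}-a_i\big)^2\le2\beta_i .
\]

We have $\Gamma\succeq\Gamma^{\rm lo}:=\diag(b_1,\dots,b_d)+H\odot A^{\rm lo}$. For $j<i$ we have $a_j\ge a_i$, so $0\le H_{ij}\le\chi'(a_i)$ and $b_j\ge b_i$. The leading $(i-1)\times(i-1)$ block of $\Gamma^{\rm lo}$ thus has all eigenvalues at least $b_i$. The Schur complement formula for the $i$-th pivot of $\Gamma^{\rm lo}$ gives
\[
r_i\ \ge\ s_i-\chi'(a_i)A^{\rm hi}_{ii}-\frac{\chi'(a_i)^2}{b_i}\sum_{j<i}(A^{\rm lo}_{ij})^2 .
\]
Dividing by $s_i$ and using $a_i\le\theta$,
\[
\delta\le4\theta a_iV+\frac{4\theta^2V}{1-2\theta}\le12\theta^2V .
\]

On the other hand, $\tilde a_i^2/2\ge\Psi(\tilde a_i)=a_i^2(1+V)/2$. Since $a\chi'(a)/\chi(a)\ge\theta$ for all $a$,
\[
\ts_i/s_i\ge(\tilde a_i/a_i)^\theta\ge1+\tfrac\theta2\log(1+V).
\]
Our choice of $\theta$ gives $\log(1+\frac1{6\theta})\ge12$. By concavity, $\log(1+V)\ge12\min\{6\theta V,1\}$. Therefore
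\[
\ts_i/s_i\ge1+\min\{36\theta^2V,6\theta\}\ge1+3\delta\ge(1-\delta)^{-1},
\]
which yields both claims of part 2.

\emph{Step 4: Part 3.}
The set $B$ is an initial segment of the coordinates, and we may assume that it is nonempty. Let $\Gamma_B$ and $A_B$ be the corresponding principal submatrices. Since $b(\theta)>\frac12$, all eigenvalues of $\Gamma_B$, and all $s_i$ with $i\in B$, are at least $\frac12$. Applying \eqref{eq:tangent} to $A_B$ gives $\Gamma_B\succeq\chi(A_B)$.

Define $\phi(a)=\chi(a)^{-1/2}$ for $a\ge\chi^{-1}(\frac12)$, and extend it to $[0,\infty)$ by its tangent line. Then $\phi$ is convex and decreasing. By \eqref{eq:chi}, $\phi''$ is bounded, and is $O(a^{-5/2})$ as $a\to\infty$. Hence $C_2\Psi-\phi$ is convex for some absolute constant $C_2$. Now,
\[
\sum_{i\in B}r_i^{-1/2}\ \overset{\rm(a)}{\le}\ \tr\Gamma_B^{-1/2}\ \overset{\rm(b)}{\le}\ \tr\phi(A_B)\ \overset{\rm(c)}{\le}\ \sum_{i\in B}\phi(A)_{ii}.
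\]
In (a), the left side is the trace of the inverse Cholesky factor of $\Gamma_B$, and the right side is its nuclear norm. In (b), the $j$-th eigenvalue of $\Gamma_B$ is at least that of $\chi(A_B)$, and $\phi\circ\chi^{-1}$ is a decreasing function that equals $x^{-1/2}$ for $x\ge\frac12$. For (c), sum Jensen's inequality $\phi(e^TAe)\le e^T\phi(A)e$ over orthonormal eigenvectors $e$ of $A_B$, padded with zeros.

Since $\phi(a_i)=s_i^{-1/2}$ for $i\in B$, it follows that
\[
\sum_{i\in B}\big(r_i^{-1/2}-s_i^{-1/2}\big)\le\sum_{i\in B}\big(\E\phi(\xi_i)-\phi(a_i)\big)\le C_2\sum_{i\in B}\beta_i .
\]
Finally, $\Psi'\le5/3$ and $\chi'\ge1$ give $\beta_i\le\frac53(\tilde a_i-a_i)\le\frac53(\ts_i-s_i)$. The lemma follows with $C_1=\max\{6/\theta,2C_2\}$.
\end{proof}

\subsection{The selection threshold}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
Coordinates with $x_i=0$ play no role in parts 1--3. For the others, let $P_i(t)=\Prob(\sqrt{x_i}|g|>t)$. This function is log-concave, so $1/P_i$ is convex, with value $1$ at $t=0$. Hence
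\begin{equation}\label{eq:odds}
t\longmapsto\frac{1-P_i(t)}{t\,P_i(t)}\quad\text{is nondecreasing.}
\end{equation}
Write $p_i=Q(w_x/x_i)$ and $N_0=N_x(w_x)$. By \eqref{eq:odds},
\begin{equation}\label{eq:tilt}
Q(w/x_i)\le\frac{p_ie^{-u}}{1-p_i+p_ie^{-u}}\qquad\text{for }u\ge0,
\end{equation}
and the reverse inequality holds for $u\le0$.

\emph{Part 1.} The right sides of \eqref{eq:tilt} are the means of the independent indicators in $N_0$ after their law is reweighted by $e^{-uN_0}$. Thus, for $u\ge0$,
\[
\Prob(N_x(w)\ge k)\le\frac{\E\big[e^{-u(N_0-k)}\one\{N_0\ge k\}\big]}{\E e^{-u(N_0-k)}}\le\frac1{\E e^{-u(N_0-k)}} .
\]
For $u\le0$, the same final bound holds for $\Prob(N_x(w)\le k)$. The function $\log\E e^{-u(N_0-k)}$ and its derivative vanish at $u=0$. Its second derivative is
\[
\sum_i\frac{p_i(1-p_i)e^{-u}}{(1-p_i+p_ie^{-u})^2}\ge v_xe^{-|u|}.
\]
Integrating twice shows that the function is at least $v_xI(u)$.

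\emph{Part 2.} By \eqref{eq:tilt}, $p_i-Q(w/x_i)\ge(1-e^{-u})p_i(1-p_i)$. Since $1-P_i$ is concave and vanishes at zero, we also have
\[
p_i-Q(w/x_i)\le\min\{p_i,(e^u-1)(1-p_i)\}\le2e^up_i(1-p_i).
\]
Summing over $i$ gives both bounds.

\emph{Part 3.} Let $t=\sqrt w$, and let $N^{(j)}$ and $N^{(ij)}$ denote $N_x(w)$ with the indicated coordinates omitted. Then $\alpha_j(w)=\Prob(N^{(j)}\le k-1)$. By \eqref{eq:odds}, $-tP_i'\ge P_i(1-P_i)$. Therefore,
\begin{align*}
2w\alpha_j'(w)&=\sum_{i\ne j}(-tP_i')\,\Prob(N^{(ij)}=k-1)\ \ge\ \sum_{i\ne j}P_i(1-P_i)\,\Prob(N^{(ij)}=k-1)\\
&=\E\big[(\E N^{(j)}-N^{(j)})\one\{N^{(j)}\le k-1\}\big]\ \ge\ (M_x(w)-k)\,\alpha_j(w),
\end{align*}
where the last step uses $\E N^{(j)}\ge M_x(w)-1$.

\emph{Part 4.} Take $x=\lambda$, so that the $p_i$ are nonincreasing and sum to $k$. Then $D:=\sum_{i\le k}(1-p_i)=\sum_{i>k}p_i$, and $v_\lambda\ge p_kD+(1-p_k)D=D$. Let $i\le k<l$. If $w_\lambda\le\lambda_l$, then $p_l\ge Q(1)>0.3$. Otherwise,
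\[
1-p_i\ge\Prob\big(|g|\le\sqrt{\lambda_l/\lambda_i}\big)\ge0.6\sqrt{\lambda_l/\lambda_i}.
\]
In both cases $(1-p_i)+p_l\ge0.3\sqrt{\lambda_l/\lambda_i}$. Summing over the pairs $(i,l)=(k+1-j,k+j)$ gives $2D\ge0.3\,\omega_k$.
\end{proof}

\subsection{From the dependent vector to the surrogate}

\begin{proof}[Proof of Lemma~\ref{lem:surrogate}]
Let $\Gamma,s_i,r_i,B$ be as in Lemma~\ref{lem:regular}. Write $\tilde w=w_{\ts}$, $N=N_{\ts}$ and $h=h_{\tilde w}$. At each level $w$, let $p^\pm$ be as in Lemma~\ref{lem:decouple}, and set $p_i=Q(w/s_i)$ and $\tilde p_i=Q(w/\ts_i)$. Entrywise, $p^-\le p\le\tilde p$ and $p\le p^+$.

Let $\Delta_i=r_i^{-1/2}-s_i^{-1/2}$. The density of $|g|$ is at most $1$, and $s_i^{-1/2}-r_i^{1/2}/s_i=\sqrt{r_i/s_i}\,\Delta_i$. Hence
\begin{equation}\label{eq:lip}
p_i-p_i^-\le\sqrt w\,\Delta_i,\qquad p_i^+-p_i\le\sqrt w\,\Delta_i .
\end{equation}

Consider the multilinear function $\Phi(q)=\E\min\{Z_q,k\}$. It is nondecreasing in each variable. Its second partial derivatives are nonpositive, because $\min\{\cdot,k\}$ is concave. It is therefore concave along every direction whose entries have a common sign. Let $\alpha_i=\alpha_i(w)$ refer to the model $\ts$. Then $\partial_i\Phi(\tilde p)=\alpha_i$, and
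\[
\alpha_i\le\Prob(N(w)\le k),\qquad1-\alpha_i\le\Prob(N(w)\ge k).
\]
The variable $N(\tilde w)$ is a sum of independent indicators, with mean $k$ and large variance. By the Berry--Esseen theorem, $\Prob(N(\tilde w)\ge k)\le\frac23$. Thus $\alpha_i(w)\ge\frac13$ for $w\ge\tilde w$.

For $w<\tilde w$ we use \eqref{eq:lower}. By part 2 of Lemma~\ref{lem:regular}, $p_i^+\le\tilde p_i$ for $i\notin B$. Monotonicity and concavity of $\Phi$, together with \eqref{eq:lip}, give
\begin{equation}\label{eq:low}
\begin{split}
\E\min\{N_Y(w),k\}\le\Phi(p^+)&\le\Phi(\tilde p)+\sum_i\alpha_i[p_i^+-\tilde p_i]_+\\
&\le\Phi(\tilde p)+\sqrt w\,\Prob(N(w)\le k)\sum_{i\in B}\Delta_i ,
\end{split}
\end{equation}
where $Y\sim\mathcal N(0,\Gamma)$.

For $w\ge\tilde w$ we use \eqref{eq:upper} and the identity $\min\{n,k\}=n-[n-k]_+$. Bounding $\Phi(p^-)$ by the tangent at $\tilde p$,
\begin{equation}\label{eq:high}
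\begin{split}
\E\min\{N_Y(w),k\}&\le\Phi(p^-)+\sum_i(p_i-p_i^-)\\
&\le\Phi(\tilde p)-\sum_i\alpha_i(\tilde p_i-p_i)+\sum_i(1-\alpha_i)(p_i-p_i^-)\\
&\le\Phi(\tilde p)-\frac13\sum_i(\tilde p_i-p_i)+\frac23\sum_{i\notin B}(p_i-p_i^-)+\sqrt w\,\Prob(N(w)\ge k)\sum_{i\in B}\Delta_i .
\end{split}
\end{equation}

Let $e_i=h(\ts_i)-h(s_i)\ge0$, and note that $\int_{\tilde w}^\infty Q(w/x)\,dw=h(x)$. Integrating \eqref{eq:low} and \eqref{eq:high}, and using \eqref{eq:monotone} and \eqref{eq:layers}, we obtain
\begin{equation}\label{eq:master}
F(\Sigma)\le G(\ts)-\frac13\sum_ie_i+\frac23\sum_{i\notin B}\big(h(s_i)-h(r_i)\big)+\varepsilon\sum_{i\in B}\Delta_i .
\end{equation}
Here, by part 1 of Lemma~\ref{lem:threshold} and the assumption $\tilde w\le4W$, we may take
\[
\varepsilon=2(4W)^{3/2}\int_{-\infty}^\infty e^{3u-v_{\ts}I(u)}\,du .
\]
By dominated convergence, $\varepsilon\to0$ as $v_{\ts}\to\infty$.

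For $i\notin B$, convexity of $h$ and part 2 of Lemma~\ref{lem:regular} give
\[
h(s_i)-h(r_i)\le h'(s_i)(s_i-r_i)\le\tfrac13h'(s_i)(\ts_i-s_i)\le\tfrac13e_i .
\]
For $i\in B$ we have $h'(s_i)=S(\tilde w/s_i)\ge S(8W)$. Part 3 of the same lemma then gives $\sum_B\Delta_i\le C_1S(8W)^{-1}\sum_Be_i$. When $v_{\ts}$ is sufficiently large, $\varepsilon C_1/S(8W)\le\frac29$, and \eqref{eq:master} yields
\[
F(\Sigma)\le G(\ts)-\frac19\sum_ie_i .
\]
By part 1 of Lemma~\ref{lem:regular}, the last sum is positive.
\end{proof}

\subsection{From the surrogate to the eigenvalues}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
For a vector of variances $x$, define $L_x(w)=kw+\sum_ih_w(x_i)$. This function is convex in $w$, with derivative $k-M_x(w)$.

\emph{Step 1: The deterministic threshold is nearly optimal for $\lambda$.}
By \eqref{eq:layers},
\[
L_\lambda(W)-G(\lambda)=\int_0^W\E[k-N_\lambda(w)]_+\,dw+\int_W^\infty\E[N_\lambda(w)-k]_+\,dw .
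\]
In both integrals, the random variable is at most $|N_\lambda(W)-k|$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:threshold}, the integrand at $w=We^{2u}$ is at most $\sqrt v\,e^{-vI(u)/2}$. For sufficiently large $v$, we have $\int2e^{2u-vI(u)/2}du\le1$, so the total is at most $W\sqrt v$.

Since $\Sigma_{ii}\le\ts_i$, the inequality in \eqref{eq:layers} gives $F(\Sigma)\le L_{\ts}(w)$. Our assumption thus implies that
\begin{equation}\label{eq:floor}
L_{\ts}(w)\ge G(\lambda)\ge L_\lambda(W)-W\sqrt v\qquad\text{for all }w>0 .
\end{equation}

\emph{Step 2: Comparisons along the path.}
The derivative of $h_w\circ\zeta^{-1}$ at $\zeta(z)$ is $S(w/z)/\zeta'(z)$, and
\[
\frac d{dz}\,\frac{S(w/z)}{\zeta'(z)}=\frac{\big(\rho(w/z)-\kappa(z)\big)S(w/z)}{z\zeta'(z)} .
\]
By \eqref{eq:W}, $h_w\circ\zeta^{-1}$ is therefore convex for $w\ge W/4$. Put $y=W/z$. The numerator above is at least $\frac34y\sigma(y)$ when $w=W$, and at most $4y\sigma(4y)\le8y\sigma(y)$ when $w=4W$. Hence $(16h_W-h_{4W})\circ\zeta^{-1}$ is convex as well.

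Now let $x=x(\tau)$. Since $\zeta(\ts)\prec\zeta(x)\prec\zeta(\lambda)$, these convexity properties and \eqref{eq:floor} give
\begin{gather}
L_{\ts}(w)\le L_x(w)\le L_\lambda(w)\qquad\text{for }w\ge W/4,\label{eq:sandwich}\\
L_\lambda(4W)-L_x(4W)\le16\big(L_\lambda(W)-L_x(W)\big)\le16W\sqrt v .\label{eq:four}
\end{gather}

\emph{Step 3: Bounds on $M_x$.}
By \eqref{eq:floor} and \eqref{eq:sandwich}, $L_x(W)-L_x(W/4)\le W\sqrt v$. Convexity of $L_x$ then gives $M_x(W/4)\ge k-2\sqrt v$. Next, by part 2 of Lemma~\ref{lem:threshold},
\[
L_\lambda(4W)-L_\lambda(W)\ge v\int_W^{4W}\big(1-\sqrt{W/w}\big)\,dw=Wv .
\]
With \eqref{eq:sandwich} and \eqref{eq:four}, this gives $L_x(4W)-L_x(W)\ge W(v-16\sqrt v)$. By convexity, $M_x(4W)\le k-v/4$ for sufficiently large $v$.

The function $t\mapsto M_x(t^2)$ is convex, because $|g|$ has a decreasing density. Comparing its values at $\sqrt W/4$, $\sqrt W/2$ and $2\sqrt W$, we get, for sufficiently large $v$,
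\[
M_x(W/16)\ge\tfrac76M_x(W/4)-\tfrac16M_x(4W)\ge k+\tfrac v{24}-\tfrac73\sqrt v\ge k+\tfrac v{30}.
\]
It follows that $W/16\le w_x\le4W$. Finally, apply part 2 of Lemma~\ref{lem:threshold} to $x$ at $w=4W$, where $e^u\le8$. This gives $v/4\le16v_x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:homotopy}]
Fix $\tau<1$, and let $x=x(\tau)$, $w_1=W/16$ and $\gamma=2C_1$. Including the $j$-th coordinate increases the sum of the $k$ largest squares by $[x_jg_j^2-T_j]_+$. Hence
\[
\partial_jG(x)=D_j(x_j),\qquad\text{where }D_j(z)=\E S(T_j/z)\text{ for }z>0 .
\]
We first show that $D_j/\zeta'$ is nondecreasing. Differentiation and Fubini's theorem give
\[
zD_j'(z)=\E\big[\rho(T_j/z)S(T_j/z)\big]=\int_0^\infty w\alpha_j'(w)\,\sigma(w/z)\,\frac{dw}z,
\qquad
D_j(z)=\int_0^\infty\alpha_j(w)\,\sigma(w/z)\,\frac{dw}z .
\]
Split the last integral at $w_1$. By part 3 of Lemma~\ref{lem:threshold}, $w\alpha_j'\ge\gamma\alpha_j$ on $(0,w_1]$. The part below $w_1$ is thus at most $zD_j'(z)/\gamma$.

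The same differential inequality gives $\alpha_j(w_1/2)\le\alpha_j(w_1)/2$, so $\alpha_j(w_1)\le2\Prob(w_1/2<T_j\le w_1)$. As $S$ is decreasing and $\rho$ is increasing, the part above $w_1$ satisfies
\[
\E S\Big(\frac{\max\{T_j,w_1\}}z\Big)\le2\,\E\big[S(T_j/z)\one\{T_j>w_1/2\}\big]\le\frac{2\,zD_j'(z)}{\rho(W/(32z))} .
\]
Adding the two parts, and using \eqref{eq:kappa} and \eqref{eq:W},
\[
\kappa(z)D_j(z)\le\Big(\frac{\kappa(z)}\gamma+\frac{2\kappa(z)}{\rho(W/(32z))}\Big)zD_j'(z)\le zD_j'(z).
\]
This is equivalent to $(D_j/\zeta')'\ge0$.

Now suppose that $x_i\ge x_j$. The variable $T_i$ is stochastically no larger than $T_j$, since it is computed from the same variances with $x_j$ in place of $x_i$. Thus $D_i\ge D_j$, and
\[
\frac{\partial_iG(x)}{\zeta'(x_i)}\ge\frac{D_j(x_i)}{\zeta'(x_i)}\ge\frac{D_j(x_j)}{\zeta'(x_j)}=\frac{\partial_jG(x)}{\zeta'(x_j)} .
\]
The numbers $c_i=\partial_iG(x)/\zeta'(x_i)$ are therefore nonincreasing in $i$. By \eqref{eq:path},
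\[
\frac d{d\tau}G(x(\tau))=\sum_ic_i\big(\zeta(\lambda_i)-\zeta(\ts_i^{\downarrow})\big).
\]
Since $\zeta(\ts)\prec\zeta(\lambda)$, the terms in parentheses have nonnegative partial sums and total zero. Summation by parts shows that the derivative is nonnegative. Continuity of $G$ at $\tau=1$ completes the proof.
\end{proof}

\end{document}
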